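# Detection Thresholds for Learning Integer Latent-Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference for partially observed branching processes accepts arbitrary count distributions. How much do the data reveal about such a distribution? We study estimation of the probability that the hidden population starts at zero, from $n$ independent series of $K$ binomially thinned counts, when the initial distribution is arbitrary. Suppose the offspring laws and detection probabilities are known, the latter lie in $(0,1)$, and later immigration is Poisson with known means. We prove that the minimax absolute error is $n^{-\omega/2+o(1)}$. Here $\omega$ is the probability that planar Brownian motion hits an explicit set, obtained by running the generating-function recurrence of exact inference with complex arguments. For a closed population with $K\ge2$ visits and common detection probability $\rho$, the rate $n^{-1/2}$ is attainable if and only if $\rho\ge(1-\rho)^K$ or $\rho/(1-\rho)\ge\sin(\pi/K)$. With many visits, each individual must therefore be detected about $\pi$ times on average. For closed populations, the optimal exponent is also attainable without knowing $\rho$. We further find the exact threshold for geometric offspring.

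## 1. Introduction

Latent count models separate the size of a population from the process that observes it. One of their basic uses is to distinguish empty sites from sites where every individual was missed (Royle & Nichols, 2003; Royle, 2004). In practice this is done with a parametric law for abundance, and the sensitivity of such analyses to their assumptions is a recognized concern (Barker et al., 2018).

Computation no longer forces a particular parametric choice. Winner, Sujono & Sheldon (2017) gave an exact forward algorithm for hidden branching processes with general offspring and immigration laws, specified by probability generating functions (PGFs). Later work improved the algorithm and broadened its scope (Sheldon et al., 2018; Zaiser et al., 2023).

This algorithm has a curious feature. It consults the PGF $G$ of the initial population only through derivatives at one point $u_1>0$, which it computes from the offspring laws and detection probabilities. The probability of an empty site is $G(0)$, a value the algorithm never requests. If nothing is assumed about $G$, how well do the data determine $G(0)$?

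This paper answers the question when the dynamics are known. We let the evaluation point of the algorithm move in the complex plane. It sweeps out a set $\Omega$ on which $G$ can be estimated without bias and with bounded variance. We show that analytic continuation from $\Omega$ to $0$ is essentially the best possible procedure: the minimax exponent is the harmonic measure of $\Omega$. In particular, the parametric rate holds exactly when $\Omega$ contains or surrounds $0$.

To our knowledge, the rate was previously known only for a single visit, where the threshold for the parametric rate is $\rho=1/2$ (Polyanskiy et al., 2017). Our result covers any number of visits and arbitrary offspring laws, with no moment conditions. It yields exact thresholds for closed populations and for geometric offspring. For closed populations visited at least twice, we also show that an unknown detection probability does not change the exponent.

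## 2. Model and Problem Statement

We use the model of Winner et al. (2017). Starting from $N_0=0$, for $k=1,\dots,K$,

$$N_k=\sum_{i=1}^{N_{k-1}}X_{k,i}+M_k,\qquad Y_k\sim\mathrm{Binomial}(N_k,\rho_k).$$

The offspring counts $X_{k,i}$ have PGF $F_k$, and all offspring counts, immigrant counts and detections are independent. We make three assumptions.

- The initial population $N_1=M_1$ has an arbitrary unknown pmf $g$, with PGF $G$.
- The $\rho_k\in(0,1)$ and $F_2,\dots,F_K$ are known, and no offspring count is almost surely zero.
- For $k\ge2$, $M_k$ is Poisson with known mean $\lambda_k\ge0$.

A *closed population* has $X_{k,i}=1$, $\lambda_k=0$ and $\rho_k=\rho$. This is the N-mixture model of Royle (2004) with an unrestricted abundance law.

**Problem Statement.** We observe independent copies $Y^{(1)},\dots,Y^{(n)}$ of $Y=(Y_1,\dots,Y_K)$, one per site. We seek the behavior, for a fixed model and $n\to\infty$, of

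$$r_n=\inf_{\hat g}\ \sup_g\ \mathbb E\,|\hat g-g(0)|.$$

We write $z^y=\prod_k z_k^{y_k}$, $|y|=\sum_ky_k$ for count vectors, and $|z|^2=(|z_1|^2,\dots,|z_K|^2)$. Constants $c,C>0$ may change between lines. They never depend on $g$ or $n$.

**Connections to Other Models.** For $K=1$ the problem is the core of lossy population recovery (Dvir et al., 2012; Moitra & Saks, 2013). Polyanskiy et al. (2017) showed that its rate is $n^{-\frac12\min\{1,\rho/(1-\rho)\}}$ up to logarithmic factors; see also De et al. (2017). We take from that work the idea of bounding $G(0)$ by complex analysis, and of turning an extremal analytic function into two competing distributions.

Polyanskiy & Wu (2019) showed, under general conditions, that the minimax risk of a linear functional equals a $\chi^2$ modulus of continuity up to constants. We evaluate the exponent of that modulus for branching observations. The single-visit analysis evaluates PGFs on the unit disc. Its direct analogue, the unit polydisc, gives the wrong threshold already for $K=2$.

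Our data are random sums, as in decompounding (Buchmann & Grübel, 2003). There the unknown is the law of the summands. Here it is the law of their number.

## 3. Methods

### 3.1. The Recurrence with Complex Arguments

Let $V\in\mathbb N^K$ count the detections, at each time, of one initial individual and its descendants. Our assumptions imply that the support of $V$ contains $0$ and every unit vector $e_k$. Define

$$\varphi_K(z)=1-\rho_K+\rho_Kz_K,\qquad \varphi_k(z)=(1-\rho_k+\rho_kz_k)\,F_{k+1}\big(\varphi_{k+1}(z)\big).$$

Conditioning on the first generation shows that $\varphi_k$ is the PGF of the detections of a family founded at time $k$. In particular, $\varphi:=\varphi_1$ satisfies $\varphi(z)=\mathbb Ez^V$. At non-negative arguments we allow the value $+\infty$. Since families are independent,

$$\mathbb Ez^Y=G(\varphi(z))\,\Lambda(z),\qquad \Lambda(z)=\exp\sum_{k\ge2}\lambda_k(\varphi_k(z)-1),\tag{1}$$

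whenever the series converge absolutely.

The numbers $\varphi_k(0)$ are exactly the evaluation points $u_k$ used to compute the likelihood in Algorithm 1 of Winner et al. (2017). We write $q=\varphi(0)=u_1$ for the probability that a family is never detected.

**Definition 1 (Observable set).** Let

$$\mathcal Z=\{z\in\mathbb C^K:\varphi(|z|^2)\le1\},\qquad \Omega=\varphi(\mathcal Z).$$

Let $B_t$ be planar Brownian motion started at $0$, and let $\tau$ be its exit time from the unit disc. The *exponent* of the model is the harmonic measure

$$\omega=\Pr(B_t\in\Omega\text{ for some }0\le t\le\tau).$$

The condition defining $\mathcal Z$ keeps the second moment of $z^Y$ bounded for every $g$. It permits some $|z_k|>1$ if other coordinates are small.

**Proposition 1.** *The set $\Omega$ is compact, connected and symmetric about the real axis. It lies in the disc $|s-q|\le1-q$, and*

$$\min\Big\{1,\frac{\rho_1}{1-\rho_1}\Big\}\le\omega\le\frac{1-q}{q}.$$

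*Moreover, $\omega=1$ if and only if $\Omega$ meets $(-\infty,0]$.*

*Proof.* The set $\mathcal Z$ is closed by Fatou's lemma, and bounded because $\Pr(V=e_k)|z_k|^2\le1$. It is star-shaped about $0$ and invariant under conjugation. On $\mathcal Z$ the variables $z^V$ are bounded in $L^2$, so $\varphi$ is continuous. This proves the first sentence. By Cauchy–Schwarz,

$$|\varphi(z)-q|^2\le(1-q)\big(\varphi(|z|^2)-q\big)\le(1-q)^2.$$

Taking $|z_1|\le1$ and $z_2=\dots=z_K=1$ shows that $\Omega$ contains the disc $|s-(1-\rho_1)|\le\rho_1$. The disc with center $x$ and radius $1-x$ is hit with probability $\min\{1,(1-x)/x\}$, as one sees from the harmonic function $\mathrm{Re}\,\frac{1+s}{1-s}$. This gives both bounds on $\omega$.

If $0\in\Omega$, then $\omega=1$. Suppose $0\notin\Omega$ and $\varphi(z)<0$ for some $z\in\mathcal Z$. The path $\varphi(tz)$, $0\le t\le1$, joins $q>0$ to a negative number. Together with its mirror image it forms a loop in $\Omega$ with odd winding number about $0$. Since $B_\tau\ne1$ almost surely, Brownian motion must cross this loop, so $\omega=1$.

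Conversely, if $\Omega$ misses $[-1,0]$, it misses a neighborhood of that segment. Brownian motion leaves the disc through this neighborhood with positive probability. □

### 3.2. An Estimator

Let $\nu$ be the law of the first point at which $B$ hits $\Omega$, conditional on a hit by time $\tau$. Put $\|f\|=\int|f|\,d\nu$. Fix a Borel map $z:\Omega\to\mathcal Z$ with $\varphi(z(s))=s$, which exists because $\varphi$ is continuous and $\mathcal Z$ is compact. We use a minimum-distance estimator in the sense of Wolfowitz (1957).

> **Algorithm 1**
> 1. For $s\in\Omega$, set $\hat G(s)=\frac1n\sum_{i=1}^n z(s)^{Y^{(i)}}/\Lambda(z(s))$.
> 2. Enumerate the finitely supported rational pmfs. Let $\tilde g$ be the first whose PGF $\tilde G$ brings $\|\tilde G-\hat G\|$ within $n^{-1/2}$ of its infimum.
> 3. Return $\tilde g(0)$.

**Proposition 2.** *For every $g$, $\mathbb E|\tilde g(0)-g(0)|\le Cn^{-\omega/2}$. If all $\lambda_k=0$, one can take $C=3$.*

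*Proof.* For $w\ge0$ we have $\varphi_k(w)\ge(1-\rho_k)F_{k+1}(\varphi_{k+1}(w))$, and $F_{k+1}$ is increasing and unbounded. So every $\varphi_k(|z|^2)$ is bounded on $\mathcal Z$. Also $|\varphi_k(z)|^2\le\varphi_k(|z|^2)$. Hence $\Lambda(|z|^2)/|\Lambda(z)|^2\le C_0^2$ on $\mathcal Z$ for some $C_0\ge1$, with $C_0=1$ when all $\lambda_k=0$.

By (1), each summand in Line 1 has mean $G(s)$ and second moment at most $C_0^2$. Thus $\mathbb E\|\hat G-G\|\le C_0n^{-1/2}$. The enumerated pmfs are dense in $\ell^1$, so

$$\|\tilde G-G\|\le2\|\hat G-G\|+n^{-1/2}.\tag{2}$$

The function $f=\tilde G-G$ is analytic in the unit disc, continuous on its closure, and bounded by $2$. Stop $B$ when it first meets $\Omega$ or the unit circle. Since $\log|f|$ is subharmonic,

$$\log|f(0)|\le\omega\int\log|f|\,d\nu+(1-\omega)\log2.$$

Jensen's inequality gives a form of the classical two-constants theorem:

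$$|f(0)|\le2\,(\|f\|/2)^{\omega}.\tag{3}$$

Taking expectations and using concavity, the risk is at most $(2C_0+1)\,n^{-\omega/2}$. □

### 3.3. Indistinguishable Populations

It remains to show that no other statistic does substantially better than the statistics $z^Y$. We need three building blocks.

#### 3.3.1. A χ² Bound

The first says that a perturbation of $G$ that is small on $\Omega$ is nearly invisible in the data. It relies on tilting onto the surface $\varphi=1$, a device from the study of random walk Green functions (Ney & Spitzer, 1966).

**Proposition 3.** *Let $V$ be any random vector whose support $\mathcal S\subset\mathbb N^d$ is finite and contains $0$ and the unit vectors. Define $\varphi,\mathcal Z,\Omega$ from $V$ as above. Let $P_m$ be the law of a sum of $m$ independent copies of $V$, and put*

$$g_0(m)=\frac1{(m+1)(m+2)},\qquad Q=\sum_{m\ge0}g_0(m)P_m.$$

*There is a constant $C$ such that, for every real polynomial $f(s)=\sum_{m\le D}f_ms^m$, the signed measure $\Delta=\sum_mf_mP_m$ satisfies*

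$$\sum_y\frac{\Delta(y)^2}{Q(y)}\le(D+2)^C\max_\Omega|f|^2.$$

*Proof.* We claim that for each $y\in\mathbb N^d$ there is $w\ge0$ with

$$\varphi(w)\le1\quad\text{and}\quad Q(y)\,w^y\ge(|y|+2)^{-C}.\tag{4}$$

Assume this for now. We have $f(\varphi(z))=\sum_y\Delta(y)z^y$, and the torus $|z|^2=w$ lies in $\mathcal Z$. Parseval's identity on this torus gives $\Delta(y)^2w^y\le\max_\Omega|f|^2$. Divide by (4) and sum over $y$. Since $\Delta(y)=0$ unless $|y|\le CD$, the proposition follows.

For $y=0$, (4) holds with $w=0$. For $y\neq0$, let $w$ maximize $w^y$ on the compact set $\{w\ge0:\varphi(w)\le1\}$, taking $w_k=0$ when $y_k=0$. The other coordinates are positive, and $\varphi(w)=1$. Write $p_v=\Pr(V=v)$, so that $a_v=p_vw^v$ is a probability vector. The Lagrange condition in the variables $\log w_k$ is

$$y=t\sum_va_vv\qquad\text{for some }t>0.$$

This has two consequences. First, $t\le|y|/(1-p_0)$. Second, if $y_k\ge1$ then $1\le y_k\le Ctw_k$, because $w$ is bounded and each nonzero term in coordinate $k$ has a factor $w_k$. So $w_k\ge c/|y|$ whenever $y_k\ge1$.

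Now round down. Put $m_v=\lfloor ta_v\rfloor$, $m'=\sum_vm_v$ and $y'=\sum_vm_vv$. Then $0\le t-m'\le|\mathcal S|$. The remainder $y''=y-y'$ is non-negative and satisfies $|y''|\le C$.

The multinomial coefficient of $(m_v)$ is at least $(m'+1)^{-|\mathcal S|}\prod_v(m'/m_v)^{m_v}$ (Cover & Thomas, 2006, Section 11.1). Since $a_v\ge m_v/t$,

$$P_{m'}(y')\,w^{y'}\ge(m'+1)^{-|\mathcal S|}(m'/t)^{m'}\ge(m'+1)^{-|\mathcal S|}e^{-|\mathcal S|}.$$

Supply the remainder with unit vectors. For $m=m'+|y''|\le C|y|$,

$$Q(y)\,w^y\ge g_0(m)\,P_{m'}(y')\,w^{y'}\prod_k(p_{e_k}w_k)^{y''_k}\ge(|y|+2)^{-C}.$$

This proves (4). □

#### 3.3.2. Removing Large Families

In general $V$ has infinite support and may have heavy tails. For $T\ge1$, define

$$V_T=\begin{cases}(V,0)&\text{if }|V|\le T,\\ (0,1)&\text{if }|V|>T.\end{cases}$$

Omit the last coordinate if $\Pr(|V|>T)=0$. Then $V_T$ satisfies the hypotheses of Proposition 3. Let $\Omega_T$ be its observable set, which lies in the closed unit disc.

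**Proposition 4.** *The vector $Y$ can be simulated, without knowing $g$, from a sum of $N_1$ independent copies of $V_T$. For every $\delta>0$ and all large $T$, the set $\Omega_T$ lies within distance $\delta$ of $\Omega$.*

*Proof.* The last coordinate of the sum counts the large families. Add that many independent draws from the law of $V$ given $|V|>T$, and then add the detections due to later immigration. The result has the law of $Y$.

For the second claim let $t_T=\Pr(|V|>T)$. A point of $\Omega_T$ has the form

$$\mathbb E\big[z_T^V;\,|V|\le T\big]+t_T\zeta_T,\qquad\text{where}\qquad \mathbb E\big[|z_T^V|^2;\,|V|\le T\big]+t_T|\zeta_T|^2\le1.$$

Take any sequence of such points with $T\to\infty$. Then $|t_T\zeta_T|\le\sqrt{t_T}\to0$. The $z_T$ are bounded, so a subsequence converges to some $z$. Along it, $z_T^V\mathbf 1\{|V|\le T\}$ converges pointwise to $z^V$ and has $L^2$ norm at most $1$. Hence $z\in\mathcal Z$ and the points converge to $\varphi(z)\in\Omega$. □

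#### 3.3.3. Extremal Polynomials

The last building block shows that (3) is sharp. Its proof is the classical discretization of an equilibrium measure by a Blaschke product (cf. Fisher & Micchelli, 1980).

**Proposition 5.** *Suppose $\omega<1$, and let $\varepsilon>0$. There are $\delta,a,C>0$ and real polynomials $h_j$, $j\ge1$, of degree at most $Cj$, such that:*

1. *$|h_j|\le2$ on the closed unit disc;*
2. *$|h_j|\le2e^{-aj}$ at points of that disc within distance $\delta$ of $\Omega$;*
3. *$|h_j(0)|\ge e^{-(\omega+\varepsilon)aj}$.*

*Proof.* Choose $\eta\in(0,1)$ with $(\omega+2\eta)/(1-\eta)\le\omega+\varepsilon$. Let $E_\delta=\{s:\mathrm{dist}(s,\Omega)\le\delta\}$, and let $\mathbb D'$ be the disc of radius $1+3\delta$ about $0$. Let $v(s)$ be the probability that Brownian motion from $s$ hits $E_{2\delta}$ before leaving $\mathbb D'$.

A path that avoids $\Omega$ on $[0,\tau]$ stays at positive distance from $\Omega$ until slightly after $\tau$. The exit times from $\mathbb D'$ decrease to $\tau$ almost surely as $\delta\downarrow0$. So we can fix $\delta$ with $0\notin E_{2\delta}$ and $v(0)\le\omega+\eta$.

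By the last exit formula (Mörters & Peres, 2010, Chapter 8), $v$ is the Green potential of a finite positive measure $\mu$ on $\partial E_{2\delta}$:

$$v(s)=-\int\log|b_x(s)|\,d\mu(x),\qquad b_x(s)=\frac{(1+3\delta)(s-x)}{(1+3\delta)^2-\bar xs}.$$

By symmetry we may take $\mu$ invariant under conjugation. We have $v=1$ on $E_\delta$, and the kernel is continuous on $(E_\delta\cup\{0\})\times\partial E_{2\delta}$.

Approximate $\mu$ by a conjugation-invariant measure with finitely many atoms $x_i$, each of mass $1/L$, allowing repetitions. For a fine enough approximation, $H=\prod_ib_{x_i}$ has real Taylor coefficients and satisfies

$$|H|\le1\text{ on }\mathbb D',\qquad |H|\le e^{-L(1-\eta)}\text{ on }E_\delta,\qquad |H(0)|\ge e^{-L(\omega+2\eta)}.$$

Put $a=L(1-\eta)$, and let $h_j$ be the Taylor polynomial of $H^j$ of degree $Cj$. The $m$th coefficient of $H^j$ has modulus at most $(1+3\delta)^{-m}$. For a large integer $C$, the truncation error on the closed unit disc is therefore at most $e^{-aj}$. Finally, $h_j(0)=H(0)^j$. □

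### 3.4. The Minimax Rate

**Theorem 1.** *Under the assumptions of Section 2, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*

$$c_\varepsilon\, n^{-\omega/2-\varepsilon}\le r_n\le Cn^{-\omega/2}.$$

*Moreover, $r_n=\Theta(n^{-1/2})$ if and only if some $z\in\mathbb C^K$ satisfies*

$$\varphi(|z|^2)\le1\quad\text{and}\quad\varphi(z)\in(-\infty,0].\tag{5}$$

*Proof.* The upper bound is Proposition 2. We always have $r_n\ge cn^{-1/2}$, since this holds even when $N_1$ is observed. So suppose $\omega<1$.

Take $\delta,a,h_j$ from Proposition 5, and choose $T$ so that $\Omega_T$ lies within $\delta$ of $\Omega$. By Proposition 4, it suffices to prove the lower bound when each site reports a sum of $N_1$ copies of $V_T$.

Let $D=Cj+1$ and

$$f(s)=\frac{(1-s)\,h_j(s)}{4(D+1)(D+2)}.$$

The coefficients of $h_j$ have modulus at most $2$, so $|f_m|\le g_0(m)$. Also $\sum_mf_m=f(1)=0$. Hence $g_1(m)=g_0(m)+f_m$ is a pmf.

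Since $|f|\le e^{-aj}$ on $\Omega_T$, Proposition 3 bounds the single-site $\chi^2$ divergence between $g_1$ and $g_0$ by $(D+2)^Ce^{-2aj}$. For $j=\lceil(1+\varepsilon)(\log n)/(2a)\rceil$ and large $n$, this is at most $1/n$. The two $n$-site laws then have $\chi^2$ divergence at most $e-1$, and so total variation distance below $2/3$. Le Cam's two-point bound gives

$$r_n\ge\frac{|f(0)|}{6}\ge\frac{c}{\log^2n}\,n^{-(\omega+\varepsilon)(1+\varepsilon)/2}.$$

As $\varepsilon$ is arbitrary, the lower bound follows. The last statement follows from Proposition 1. □

For $K=1$, the two bounds in Proposition 1 determine $\omega=\min\{1,\rho/(1-\rho)\}$, the known exponent.

Apart from the explicit lower bound on $\omega$ and the treatment of immigration, the proofs use only that the support of $V$ contains $0$ and the unit vectors. This already makes $\Omega$ a nondegenerate continuum, so $\omega>0$. Theorem 1 therefore holds for any random sum of such vectors.

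## 4. Detection Thresholds

In this section we solve criterion (5) in specific models. Throughout, $\rho_k=\rho$ and $\kappa=(1-\rho)/\rho$.

One choice of $z$ is available for every offspring law. The point $z=(-\kappa,0,\dots,0)$ gives $\varphi(z)=0$ and $\varphi(|z|^2)=q/\rho$. Thus

$$q\le\rho\quad\Longrightarrow\quad r_n=\Theta(n^{-1/2}).\tag{6}$$

For $K=1$, this is the unbiased estimator of Dvir et al. (2012).

**Closed Populations.** Let $\alpha_K$ be the root of $\rho=(1-\rho)^K$ in $(0,1)$, and let

$$\beta_K=\frac{\sin(\pi/K)}{1+\sin(\pi/K)}.$$

**Theorem 2.** *For a closed population with $K\ge2$ visits and known $\rho$, we have $r_n=\Theta(n^{-1/2})$ if $\rho\ge\min\{\alpha_K,\beta_K\}$. Otherwise $r_n=n^{-\omega/2+o(1)}$ with $\omega<1$.*

*Proof.* Here $\varphi(z)=\prod_kx_k$ with $x_k=1-\rho+\rho z_k$. Put $\theta_k=\min\{|\arg x_k|,\pi/2\}$, with $\theta_k=\pi/2$ if $x_k=0$. The distance from $1-\rho$ to $x_k$ is at least $(1-\rho)\sin\theta_k$. So $|z_k|\ge\kappa\sin\theta_k$, and

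$$\varphi(|z|^2)\ge(1-\rho)^K\exp\sum_k\ell(\theta_k),\qquad \ell(\theta)=\log(1+\kappa\sin^2\theta).\tag{7}$$

Equality holds when $x_k=(1-\rho)\cos\theta_k\,e^{i\theta_k}$ for all $k$.

If $\varphi(z)\le0$, then either some $\theta_k=\pi/2$ or $\sum_k\theta_k\ge\pi$. We claim that in both cases

$$\sum_k\ell(\theta_k)\ge\min\{\ell(\pi/2),\,K\ell(\pi/K)\}.\tag{8}$$

Since $\ell$ is non-negative and increasing, it suffices to consider a minimizer of the left side over $\theta\in[0,\pi/2]^K$ with $\sum_k\theta_k=\pi$. We may assume no coordinate equals $\pi/2$. The derivative

$$\ell'(\theta)=\frac{2\kappa\tan\theta}{1+(1+\kappa)\tan^2\theta}$$

vanishes at $0$ and is positive on $(0,\pi/2)$. So no coordinate of the minimizer is $0$, and all $\ell'(\theta_k)$ equal a common value $\gamma$.

The function $\ell'$ increases up to a point $\theta^*$ and then decreases. If every $\theta_k\le\theta^*$, Jensen's inequality gives (8). Otherwise, say $\theta_1>\theta^*$. By concavity,

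$$\ell(\pi/2)-\ell(\theta_1)\le\gamma(\pi/2-\theta_1).$$

The ratio $\ell'(\theta)/\theta=\kappa(\sin2\theta/\theta)/(1+\kappa\sin^2\theta)$ is decreasing, so $\ell(\theta_k)\ge\gamma\theta_k/2$. Hence

$$\sum_{k\ge2}\ell(\theta_k)\ge\gamma(\pi-\theta_1)/2\ge\gamma(\pi/2-\theta_1),$$

which proves (8).

Both values in (8) are attained with $\varphi(z)\le0$ and equality in (7), at $\theta=(\pi/2,0,\dots,0)$ and at $\theta=(\pi/K,\dots,\pi/K)$. The first lies in $\mathcal Z$ exactly when $(1-\rho)^K\le\rho$. The second does so exactly when $\kappa\sin(\pi/K)\le1$. Now apply Theorem 1. □

*Table 1. The threshold is the smaller of the two entries.*

| $K$ | 2 | 3 | 5 | 10 | 20 | 100 |
|---|---|---|---|---|---|---|
| $\alpha_K$ | **0.382** | **0.318** | **0.245** | **0.165** | **0.106** | 0.033 |
| $\beta_K$ | 0.500 | 0.464 | 0.370 | 0.236 | 0.135 | **0.030** |

The two thresholds correspond to different uses of the data. The first uses one visit, at sites where all other visits found nothing. The second is exactly the threshold for the pooled count $\sum_kY_k$. Indeed, its observable set is $\{x^K:|x-(1-\rho)|\le\rho\}$, which meets $(-\infty,0]$ if and only if $\rho\ge\beta_K$. Restricting $z$ to the unit polydisc would also give $\beta_K$.

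We have $\alpha_K<\beta_K$ exactly when $\sigma(1+\sigma)^{K-1}>1$, where $\sigma=\sin(\pi/K)$. The left side is at most $\pi e^\pi/K$, so the inequality fails for $K\ge73$. Numerical evaluation of the remaining cases shows that it holds precisely for $K\le64$. Thus pooling raises the threshold for up to 64 visits and leaves it unchanged from 65 visits on. As $K\to\infty$, the critical expected number of detections per individual tends to $\lim K\beta_K=\pi$.

**Reproducing Populations.** Descendants provide further chances to detect a family. Whether this compensates for a low detection probability depends on the offspring law, and not only on its mean.

**Theorem 3.** *Let the offspring law be the same at all times, with mean $R>0$, and let $K\ge2$.*

*(a) For geometric offspring, $F(s)=1/(1+R(1-s))$, the rate is $\Theta(n^{-1/2})$ if and only if $q\le\rho$. Some $K$ attains this rate if and only if*

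$$R>\frac{1-2\rho}{\rho(1-\rho)}.$$

*(b) For Poisson offspring with $R\ge9/2$, every $\rho\in(0,1)$ gives the rate $\Theta(n^{-1/2})$ once $K$ is large enough. If $R<\pi$ and $\rho$ is small enough, no $K$ gives this rate.*

*Proof.* Write $x_1=1-\rho+\rho z_1$ and $b=\varphi_2(|z|^2)$, so that $|\varphi_2(z)|\le\sqrt b$.

(a) Sufficiency is (6). Suppose $z$ satisfies (5). Since $F(b)$ is finite, $b<1+1/R$. Therefore $|\varphi_2(z)|<1+1/R$, and $F(\varphi_2(z))$ has positive real part. Then $x_1F(\varphi_2(z))\le0$ forces $\mathrm{Re}\,x_1\le0$, so $|z_1|\ge\kappa$. It follows that

$$1\ge\varphi(|z|^2)\ge(1-\rho+\rho\kappa^2)\,F(\varphi_2(0))=q/\rho.$$

As $K$ grows, $q$ decreases strictly to the unique fixed point in $(0,1)$ of the convex map $u\mapsto(1-\rho)F(u)$. That point is below $\rho$ exactly when $(1-\rho)F(\rho)<\rho$. This is the stated inequality.

(b) Let $R\ge9/2$. Let $W$ be the number of detections at time $K$ in a family founded at time $2$, divided by its mean $\rho R^{K-2}$. The Galton–Watson variance formula gives

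$$\mathrm{Var}\,W\le\frac1{R-1}+\frac1{\rho R^{K-2}}.$$

Take $z_k=1$ for $k<K$ and $z_K=\exp(it/(\rho R^{K-2}))$. Then $z\in\mathcal Z$ and $\varphi(z)=\exp(R(\mathbb Ee^{itW}-1))$. Since $\mathbb EW=1$,

$$R\,\mathrm{Im}\,\mathbb Ee^{itW}\ge R\big(\sin t-\tfrac12t^2\,\mathrm{Var}\,W\big).$$

At $t=1.3$ the right side exceeds $3.2$ for large $K$. By continuity the left side equals $\pi$ for some $t$, and there $\varphi(z)<0$.

Now let $R<\pi$. Every $z\in\mathcal Z$ satisfies $(1-\rho+\rho|z_1|^2)e^{R(b-1)}\le1$. Hence $\rho|z_1|\le\sqrt{\rho e^R}$ and $b\le1-R^{-1}\log(1-\rho)$. As $\rho\to0$, uniformly in $K$ and $z$, we get $x_1\to1$ and

$$|\arg x_1|+R\,|\mathrm{Im}\,\varphi_2(z)|\le R+o(1)<\pi.$$

So (5) fails. □

We have not determined the behavior for Poisson offspring with $\pi\le R<9/2$ and small $\rho$.

**Unknown Detection Probability.** Winner et al. (2017) held $\rho$ fixed in their estimation experiments because it is easily confused with abundance. For closed populations, this confusion does not affect the exponent.

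**Theorem 4.** *For closed populations with $K\ge2$, there is an estimator that does not use $\rho$ and whose worst-case risk over $g$ is $n^{-\omega/2+o(1)}$ for each fixed $\rho\in(0,1)$.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound we may use two independent batches of $n$ sites. We estimate $\psi=1-g(0)$. If $\psi=0$, the estimator below returns $0$, so assume $\psi>0$. Constants may depend on $\rho$ and $K$.

*Estimating $\rho$.* At each site of the first batch put $S=Y_1+Y_2$, $J=Y_1-Y_2$, and

$$U=\mathbf 1\{S>0\}\Big(1-\frac{J^2}{S}\Big),\qquad U'=\frac{J^2}{1+S}.$$

Both vanish when $N_1=0$. Given $N_1=m\ge1$, we have $S\sim\mathrm{Binomial}(2m,\rho)$, and $Y_1$ is hypergeometric given $S$. Thus $\mathbb E[J^2\mid S]=S(2m-S)/(2m-1)$, and

$$\mathbb E[U\mid S]=\frac{(S-1)_+}{2m-1},\qquad \mathbb E[U'\mid S]=\frac{S(2m-S)}{(S+1)(2m-1)}.$$

The identity $(1-\rho)(j+1)\Pr(S=j+1)=\rho(2m-j)\Pr(S=j)$ now gives $(1-\rho)\mathbb EU=\rho\,\mathbb EU'$ for every $m$. The conditional mean of $U$ is positive and tends to $\rho$ as $m\to\infty$, so it is bounded below. Comparison with sampling with replacement gives $\mathbb E[J^4\mid S]\le3S^2$ (Hoeffding, 1963, Theorem 4).

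Averaging over $m$,

$$\mathbb EU=\rho\,\mathbb E(U+U'),\qquad \mathbb E(U+U')\ge c\psi,\qquad \mathbb E(U^2+U'^2)\le C\psi.$$

Let $\hat\rho$ be the ratio of the sample means of $U$ and $U+U'$, clipped to $[0,1]$ and set to $1/2$ if undefined. By Chebyshev's inequality, the denominator is below $c\psi/2$ with probability at most $C/(n\psi)$. Otherwise $|\hat\rho-\rho|$ is at most $2/(c\psi)$ times the modulus of the sample mean of $U-\rho(U+U')$. Therefore

$$\mathbb E(\hat\rho-\rho)^2\le C/(n\psi).\tag{9}$$

*The estimator.* Let $\eta=1/\log n$, and let $\hat\varphi$ be $\varphi$ with $\hat\rho$ in place of $\rho$. Apply Algorithm 1 to the second batch, using

$$\hat{\mathcal Z}=\{z:\hat\varphi(|z|^2)\le1-\eta\},\qquad \hat\Omega=\hat\varphi(\hat{\mathcal Z}).$$

Set $\tilde g(0)=1$ if $\hat\rho\in\{0,1\}$ or $\hat\Omega$ has fewer than two points. Let $\hat p$ be the fraction of second-batch sites with $Y\ne0$, and return

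$$\hat\psi=\min\{1-\tilde g(0),\ \hat p\log n\}.$$

Let $\mathcal E$ be the event $|\hat\rho-\rho|\le\eta^2$. Off $\mathcal E$, the conditional expected error is at most $\psi(1+\log n)$. By (9), this contributes $O(n^{-1}\log^5n)$.

Taking the minimum adds at most $\psi\mathbf 1\{\hat p\log n<\psi\}$ to the error of $\tilde g(0)$. Since $\mathbb E\hat p\ge\rho\psi$ and $\mathrm{Var}\,\hat p\le\psi/n$, this contributes $O(1/n)$. It remains to bound the error of $\tilde g(0)$ on $\mathcal E$, for large $n$.

*Bias and variance.* On $\mathcal E$, the sets $\hat{\mathcal Z}$ are uniformly bounded. So for $z\in\hat{\mathcal Z}$, the functions $\hat\varphi$ and $\varphi$ differ by at most $C|\hat\rho-\rho|$, both at $z$ and at $|z|^2$. Hence $\varphi(|z|^2)\le1-\eta/2$, and $|\varphi(z)|,|\hat\varphi(z)|\le1-\eta/4$.

Since $|G'(s)|\le\psi/(1-|s|)$, the estimate $\hat G$ has conditional bias at most $C\psi|\hat\rho-\rho|/\eta$. Its conditional variance is at most $1/n$. By (2) and (9),

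$$\mathbb E\big[\|\tilde G-G\|;\,\mathcal E\big]\le Cn^{-1/2}\log n.$$

By (3), it now suffices to show that the harmonic measure $\hat\omega$ of $\hat\Omega$ is at least $\omega-o(1)$, uniformly on $\mathcal E$.

*Stability of the exponent.* For $z\in\mathcal Z$ and $t=1-\sqrt\eta$, we have $\varphi(|tz|^2)\le q+t^2(1-q)$. So $tz\in\hat{\mathcal Z}$ for large $n$. Thus every point of $\Omega$ lies within $\delta=C\sqrt\eta$ of the connected set $\hat\Omega$, whose diameter is consequently bounded below.

By Beurling's estimate (Lawler, 2005, Section 3.8), Brownian motion started within $\delta$ of such a set hits it before moving distance $\sqrt\delta$, except with probability $O(\delta^{1/4})$. Apply this at the first time $B$ hits $\Omega$. The probability that this hit occurs by time $\tau$ and within $\sqrt\delta$ of the unit circle tends to $0$, because $\Omega$ meets the circle only at $1$. Hence $\hat\omega\ge\omega-o(1)$. □
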